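\documentclass[10pt]{article}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}
\title{A Moment Proof of the Asymptotic Approximation for TCP Compound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Poojary and Sharma on a single TCP Compound connection with fixed round trip time, no queuing and independent packet losses. The theorem says that, as the loss probability $p$ goes to $0$, the average window size multiplied by $p^{1/(2-k)}$ tends to the reciprocal of the mean time between losses in a limit Markov chain. Here $k$ is the growth exponent of the protocol. The original proof goes through weak convergence of the chain embedded at the losses and of its stationary distribution. We use only moments. A one-step balance equation gives an approximate recursion for the moments of the scaled window, and two applications of H\"older's inequality show that this recursion determines the limit of the mean. The limit model obeys the same recursion exactly, and the theorem follows. The proof covers the value $k=3/4$ treated originally, and every other $k\in[0,1)$. It also gives the limit as an explicit product.
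\end{abstract}

\section{Introduction}
\label{sec:introduction}
TCP Compound \cite{Tan2006} is a congestion control algorithm designed for links with a large bandwidth delay product. In the absence of queuing, a large window $w$ grows by about $\alpha w^k$ in each round trip time (RTT), and a loss multiplies it by $1-\beta$. A basic performance question is how the average window size $\E[W(p)]$ depends on the packet loss probability $p$. Poojary and Sharma answer this for small $p$. With $k=3/4$, the value used by the protocol, their main result \cite[Theorem 1]{PS2015} is
\begin{equation}
\label{eqn:PS}
\lim_{p\to0}\E\bigl[p^{\frac1{2-k}}W(p)\bigr]=\frac{1}{\E[\Gb_{\Vb_\infty}]},
\end{equation}
where $\Gb_{\Vb_\infty}$ is the stationary time between losses in a limit model which we recall in Section \ref{sec:limitmodel}.

We first review the work on limits of this kind. In \cite{OKM1996}, the authors find the stationary distribution of an idealized TCP Reno window. In \cite{DGR2002}, the authors prove the analogue of \eqref{eqn:PS} for TCP Reno by weak convergence, and observe that the square of the limit chain is autoregressive. In \cite{GRZ2004}, this analysis is extended to clumped losses, and fractional moments of the limit are computed using exponential functionals. In \cite{MZ2009}, the scaling method is carried over to increase rules that are not additive. In \cite{OS2007} and \cite{Ott2006}, the window has a power law increase and is updated once per packet instead of once per RTT. Convergence of the scaled stationary distributions is proved there, by process limits in \cite{OS2007} and by elementary comparison arguments in \cite{Ott2006}. For TCP Compound itself, a deterministic loss model is given in \cite{Tan2006} and a Markov model is solved numerically in \cite{Blanc2009}.

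The proof of \eqref{eqn:PS} in \cite{PS2015} follows the plan of \cite{DGR2002}. It establishes locally uniform convergence of the scaled time between losses, with uniform exponential moments, and then convergence of the chain embedded at the losses. It continues with Harris recurrence of the limit chain, convergence and uniform integrability of return times, and convergence of the invariant distributions. A Palm formula then leads back to the time average.

Our contribution is a proof which needs none of these steps. We do not embed the window process at its losses, couple it with another process, or show that its scaled distribution converges. Instead, we write the identity $\E[W_1^s]=\E[W_0^s]$ for the stationary window. For small $p$, it relates the moments of orders $r$ and $r+m$ of the scaled window, where $m=2-k$. Hence the moments of orders $0,m,2m,\ldots$ are asymptotically known, and those of orders $1,m+1,2m+1,\ldots$ are known multiples of the mean. The two lists interlace, so H\"older's inequality bounds the mean from both sides, and the bounds meet as we move along the lists.

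The tools are classical. The squeeze is the one behind Wallis' product and the Bohr--Mollerup theorem. It is developed for general recursions in \cite{Webster1997}, and applied in \cite[Section 2.3]{HY2013} to the exact moment recursion of an exponential functional. Setting the stationary drift of a power to zero is a familiar device in queueing theory; see, e.g., \cite{ES2012}. Moment formulas for limit models of TCP appear in \cite{OKM1996,DGR2002,GRZ2004,MZ2009}, and we claim no novelty for the form of our constant. What we add is the observation that the squeeze works with an approximate recursion. It can therefore be applied to the window process itself, where it replaces the whole convergence argument.

Section \ref{sec:systemmodel} sets out the model. Section \ref{sec:limitmodel} derives the moment recursion for the limit model. Section \ref{sec:randomlosses} derives it for the window process and proves the theorem. Section \ref{sec:numerical} evaluates the constant, and Section \ref{sec:conclusion} sums up.

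\section{System model for TCP Compound}
\label{sec:systemmodel}
As in \cite{PS2015}, there is one connection, the RTT is fixed, there is no queuing, and the window is at least $1$ and has no upper limit. Packets are lost independently, each with probability $p\in(0,1)$. Fix $\alpha>0$, $0<\beta<1$ and $0\le k<1$, and write
\[
b=1-\beta,\qquad m=2-k>1 .
\]
The window size $W_n\in[1,\infty)$ in the $n^{th}$ RTT is a Markov chain. Given $W_n=w$,
\begin{equation}
\label{eqn:chain}
W_{n+1}=
\begin{cases}
d(w), & \text{with probability } \ell_p(w)=1-(1-p)^{\lfloor w\rfloor} \text{ (a loss)};\\
u(w), & \text{otherwise.}
\end{cases}
\end{equation}
So that rounding conventions play no role, we allow any measurable maps $u,d:[1,\infty)\to[1,\infty)$ which do not depend on $p$, are bounded on bounded sets, and satisfy
\begin{equation}
\label{eqn:assumption}
u(w)-w\sim\alpha w^k \ \text{ and } \ d(w)\sim bw \ \text{ as } w\to\infty,
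\qquad \delta:=\inf_{w\ge1}\,(u(w)-w)>0 .
\end{equation}

This includes each description of the window growth used in \cite{PS2015}, where $k=3/4$. Adding the loss-based and delay-based components of the protocol gives $u(w)=w+\max\{1,\alpha w^k\}$, and this increment may be rounded to an integer. The simplified rule is $u(w)=w+\alpha w^k$. The fluid curve sampled once per RTT is $u(w)=\phi_w(1)$, with $\phi$ as in \eqref{eqn:phi} below. In each case the reduced window, rounded down, is $d(w)=\max\{1,\lfloor bw\rfloor\}$. Recording $\lfloor W_n\rfloor$ in place of $W_n$ changes the mean by at most $1$, which does not affect \eqref{eqn:PS}.

Bernoulli's inequality gives $1-pN\le(1-p)^N\le(1+pN)^{-1}$ for real $N\ge1$. Hence the ratio $\rho_p(w)=\ell_p(w)/(pw)$ satisfies
\begin{equation}
\label{eqn:rho}
\frac{\lfloor w\rfloor}{w}\cdot\frac1{1+pw}\le\rho_p(w)\le1 .
\end{equation}
This bound, and everything below, also holds if the exponent $\lfloor w\rfloor$ in \eqref{eqn:chain} is replaced by $w$.

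Throughout, to each $r\ge0$ we attach the exponent $s>0$ and the factor $g(r)$ given by
\begin{equation}
\label{eqn:g}
s=r+1-k=r+m-1,\qquad g(r)=\frac{\alpha s}{1-b^s}.
\end{equation}

\section{Limit model for TCP Compound}
\label{sec:limitmodel}
In the limit model, a window of size $x\ge0$ grows along the curve
\begin{equation}
\label{eqn:phi}
\phi_x(t)=\bigl(x^{1-k}+\alpha(1-k)t\bigr)^{\frac1{1-k}},
\end{equation}
and losses occur at a rate equal to the current window size. Thus the time $\Gb_x$ to the next loss has the distribution
\begin{equation}
\label{eqn:G}
\Prob(\Gb_x\ge y)=\exp\Bigl(-\int_0^y\phi_x(t)\dt\Bigr).
\end{equation}
For $k=3/4$, with $z=\alpha/4$, the integral equals
\[
xy+2zx^{3/4}y^2+2z^2x^{1/2}y^3+z^3x^{1/4}y^4+\tfrac15z^4y^5,
\]
so \eqref{eqn:G} is the distribution defined in \cite[equation (22)]{PS2015}. The window sizes just after the losses form the Markov chain
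\begin{equation}
\label{eqn:V}
\Vb_n=b\,\phi_{\Vb_{n-1}}\bigl(\Gb_{\Vb_{n-1}}\bigr),
\end{equation}
where, given the past, $\Gb_{\Vb_{n-1}}$ has the distribution \eqref{eqn:G} with $x=\Vb_{n-1}$.

\begin{proposition}
\label{prop:limit}
The chain $\{\Vb_n\}$ has a unique invariant distribution. If $\Vb_\infty$ has this distribution, then $0<\E[\Gb_{\Vb_\infty}]<\infty$, and there is a positive random variable $\Xb$, with finite moments of all orders $r\ge0$, such that
\[
\E[\Xb]=\frac1{\E[\Gb_{\Vb_\infty}]}
\qquad\text{and}\qquad
\E[\Xb^{\,r+m}]=g(r)\,\E[\Xb^{\,r}]\quad\text{for all } r\ge0 .
\]
\end{proposition}
\begin{proof}
Since $\phi_x'=\alpha\phi_x^k$, for every $r\ge0$ we have
\begin{equation}
\label{eqn:ftc}
\phi_x(y)^s-x^s=\alpha s\int_0^y\phi_x(t)^r\dt .
\end{equation}
By \eqref{eqn:G}, $\int_0^{\Gb_x}\phi_x(t)\dt$ is exponential with mean $1$, whatever $x$ is. So \eqref{eqn:ftc} with $r=1$ and $s=m$ turns \eqref{eqn:V} into an autoregression, as in \cite{DGR2002}:
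\[
\Vb_n^{\,m}=b^m\bigl(\Vb_{n-1}^{\,m}+\alpha m\,\xi_n\bigr),
\]
where the $\xi_n$ are i.i.d.\ exponential with mean $1$. Iterating, we see that the law of $\alpha m\sum_{j\ge1}b^{jm}\xi_j$ is the unique invariant distribution of $\Vb_n^{\,m}$. Its moments are finite by Minkowski's inequality.

Let $V=\Vb_\infty$, $G=\Gb_V$ and $Z=\phi_V(G)$, and put $I(r)=\E\int_0^G\phi_V(t)^r\dt$. As $bZ$ has the law of $V$, \eqref{eqn:ftc} gives
\[
\alpha s\,I(r)=(1-b^s)\,\E[Z^s]\in(0,\infty).
\]
Given $V$, the density of $G$ at $t$ is $\phi_V(t)\,\Prob(G\ge t\mid V)$. Therefore
\[
\E[Z^\sigma]=\E\int_0^\infty\phi_V(t)^{\sigma+1}\,\Prob(G\ge t\mid V)\dt=I(\sigma+1)
\quad\text{for all }\sigma\ge0 .
\]
Taking $\sigma=s$ gives $I(r+m)=g(r)I(r)$, and taking $\sigma=0$ gives $I(1)=1$. Now define the law of $\Xb$ by $\E[f(\Xb)]=\E\bigl[\int_0^Gf(\phi_V(t))\dt\bigr]/\E[G]$, noting that $\E[G]=I(0)$. Then $\E[\Xb^{\,r}]=I(r)/\E[G]$, and the claims follow.
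\end{proof}

\section{Throughput approximation from moments}
\label{sec:randomlosses}
We return to the chain \eqref{eqn:chain}. We begin with the routine check, for fixed $p$, that the average window size is well defined. It uses a standard drift argument, as does \cite[Proposition 2]{PS2015}.

\begin{proposition}
\label{prop:stationary}
Fix $p\in(0,1)$. Every stationary distribution of $\{W_n\}$ has finite moments of all orders. If $d$ is nondecreasing and integer valued, then there is exactly one stationary distribution, and from any initial state $\frac1n\sum_{i<n}W_i$ converges almost surely to its mean.
\end{proposition}
\begin{proof}
Let $\sigma>0$. The function $\E[W_1^\sigma\mid W_0=w]$ is bounded on bounded sets and is asymptotic to $b^\sigma w^\sigma$ as $w\to\infty$. So there are $\lambda\in(0,1)$ and $C<\infty$, depending on $p$ and $\sigma$, with
\begin{equation}
\label{eqn:drift}
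\E[W_1^\sigma\mid W_0=w]\le\lambda w^\sigma+C\quad\text{for all } w\ge1 .
\end{equation}
If the chain is stationary, iterating \eqref{eqn:drift} gives
\[
\E[W_0^\sigma\wedge K]=\E[W_n^\sigma\wedge K]\le\E[(\lambda^nW_0^\sigma)\wedge K]+\frac{C}{1-\lambda}.
\]
Letting $n\to\infty$ and then $K\to\infty$ proves the first claim.

Now let $d$ be nondecreasing and integer valued. After its first loss, the chain stays in the set $S$ formed by the positive integers and their iterates under $u$. Since $\delta>0$, bounded subsets of $S$ are finite. Let $j^*$ be the largest integer with $d(j^*)\ge j^*$. Then $j^*\le d(j)<j$ for all integers $j>j^*$. So $j^*$ can be reached from every state, by a run of loss-free RTTs followed by a run of losses. By \eqref{eqn:drift} with $\sigma=1$, the mean drift is at most $-1$ outside a finite subset of $S$. Foster's criterion now shows that $j^*$ is positive recurrent and is reached almost surely from every state. The remaining claims follow from the ergodic theorem for countable Markov chains.
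\end{proof}

For each $p$, let $W(p)$ have a stationary distribution of $\{W_n\}$, and put $X(p)=p^{1/m}W(p)$. We show that $X(p)$ approximately satisfies the recursion of Proposition \ref{prop:limit}.

\begin{proposition}
\label{prop:recursion}
For every $r\ge0$, $\ \E[X(p)^{r+m}]-g(r)\,\E[X(p)^r]\to0$ as $p\to0$.
\end{proposition}
\begin{proof}
Write $W=W(p)$ and $X=X(p)$. All moments are finite by Proposition \ref{prop:stationary}, so the identity $\E[W_1^s]=\E[W_0^s]$ can be rearranged as
\[
\E\bigl[u(W)^s-W^s\bigr]=\E\bigl[\ell_p(W)\bigl(u(W)^s-d(W)^s\bigr)\bigr].
\]
Multiplying by $p^{r/m}$ and using $s+1=r+m$, we get the balance equation
\begin{equation}
\label{eqn:balance}
\E\bigl[X^r\,a(W)\bigr]=\E\bigl[X^{r+m}\,\rho_p(W)\,h(W)\bigr],
\end{equation}
where
\[
a(w)=\frac{u(w)^s-w^s}{w^r},\qquad h(w)=\frac{u(w)^s-d(w)^s}{w^s}.
\]
By \eqref{eqn:assumption}, $a(w)\to\alpha s$ and $h(w)\to1-b^s$ as $w\to\infty$. In particular, $a$ and $h$ are bounded. It remains to replace $a$, $h$ and $\rho_p$ in \eqref{eqn:balance} by their limits.

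\smallskip\noindent\emph{The moments of $X$ are bounded uniformly in $p$.}
Put $Y=X^m\rho_p(W)h(W)-a(W)$, so that $\E[X^rY]=0$ by \eqref{eqn:balance}. Note that $pW\le X\le W$. The first inequality and \eqref{eqn:rho} give $\rho_p(W)\ge1/(2+2X)$. The second gives $h(W)\ge(1-b^s)/2$ when $X$ is large. Since $m>1$, there is an $x_0$, not depending on $p$, such that $Y\ge1$ whenever $X\ge x_0$. When $X<x_0$, the quantity $|X^r(1-Y)|$ is at most a constant $C_r$, again not depending on $p$. Hence
\begin{equation}
\label{eqn:bounded}
\E[X^r]=\E[X^r(1-Y)]\le C_r\quad\text{for all } r\ge0,\ p\in(0,1).
\end{equation}

\smallskip\noindent\emph{Passing to the limit.}
By \eqref{eqn:bounded}, $\E[pW]=p^{1-1/m}\E[X]\to0$. After $n$ loss-free RTTs the window exceeds $n\delta$. So, for each fixed $n$, stationarity and the union bound give
\[
\Prob(W\le n\delta)\le n\,\E[\ell_p(W)]\le n\,\E[pW]\to0 .
\]
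Thus $W\to\infty$ and $pW\to0$ in probability. With \eqref{eqn:rho}, this gives $a(W)\to\alpha s$ and $\rho_p(W)h(W)\to1-b^s$ in probability. These variables are uniformly bounded, so they also converge in $L^2$. By the Cauchy--Schwarz inequality and \eqref{eqn:bounded}, equation \eqref{eqn:balance} becomes
\[
\alpha s\,\E[X^r]=(1-b^s)\,\E[X^{r+m}]+o(1). \qedhere
\]
\end{proof}

The next lemma shows that the recursion alone fixes the limit of the mean. Its proof is the Bohr--Mollerup argument (compare \cite{Webster1997,HY2013}) with an error term allowed. Let
\begin{equation}
\label{eqn:c}
c=\frac{(\alpha m)^{1/m}}{\Gamma(1-1/m)}\prod_{j=1}^\infty\frac{1-b^{jm}}{1-b^{jm-1}} .
\end{equation}

\begin{lemma}
\label{lemma:squeeze}
For each $p\in(0,1)$, let $M_p(r)<\infty$, $r\ge0$, be the moments of a positive random variable. Suppose that $M_p(r+m)-g(r)M_p(r)\to0$ as $p\to0$, for every $r\ge0$. Then $M_p(1)\to c$.
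\end{lemma}
\begin{proof}
Put $A_n=\prod_{j=0}^{n-1}g(jm)$ and $B_n=\prod_{j=0}^{n-1}g(jm+1)$. Since $M_p(0)=1$, for each fixed $n$ the hypothesis gives
\[
M_p(nm)=A_n+o(1),\qquad M_p(nm+1)=B_nM_p(1)+o(1).
\]
Let $\theta=1/m\in(0,1)$. By H\"older's inequality,
\begin{align*}
M_p(nm+1)&\le M_p(nm)^{1-\theta}\,M_p(nm+m)^{\theta},\\
M_p(nm+m)&\le M_p(nm+1)^{\theta}\,M_p(nm+m+1)^{1-\theta}.
\end{align*}
Let $p\to0$ and write $c_n=g(nm)^\theta A_n/B_n$. The first inequality gives the upper bound, and the second the lower bound, in
\begin{equation}
\label{eqn:squeeze}
c_n\Bigl(\frac{g(nm)}{g(nm+1)}\Bigr)^{1-\theta}\le\liminf_{p\to0}M_p(1)\le\limsup_{p\to0}M_p(1)\le c_n .
\end{equation}
Now let $n\to\infty$. Since $g(r)\sim\alpha r$, the ratio on the left tends to $1$. Also, by \eqref{eqn:g},
\[
c_n=\Bigl(\frac{g(nm)}{n}\Bigr)^{\theta}\cdot n^\theta\prod_{j=1}^n\Bigl(1-\frac\theta j\Bigr)\cdot\prod_{j=1}^n\frac{1-b^{jm}}{1-b^{jm-1}} .
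\]
The first factor tends to $(\alpha m)^\theta$, and the second tends to $1/\Gamma(1-\theta)$ by Gauss' product formula. So both ends of \eqref{eqn:squeeze} tend to $c$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\alpha>0$, $0<\beta<1$ and $0\le k<1$, and let $u$ and $d$ be as in Section \ref{sec:systemmodel}. For each $p$, let $W(p)$ have a stationary distribution of the chain \eqref{eqn:chain}. Then, with $c$ as in \eqref{eqn:c},
\[
\lim_{p\to0}\E\bigl[p^{\frac1{2-k}}W(p)\bigr]=\frac1{\E[\Gb_{\Vb_\infty}]}=c .
\]
\end{theorem}
\begin{proof}
By Proposition \ref{prop:recursion}, Lemma \ref{lemma:squeeze} applies to $M_p(r)=\E[X(p)^r]$, so the limit exists and equals $c$. By Proposition \ref{prop:limit}, the lemma also applies to $M_p(r)=\E[\Xb^{\,r}]$, which does not depend on $p$. Hence $1/\E[\Gb_{\Vb_\infty}]=\E[\Xb]=c$.
\end{proof}

The case $k=3/4$ is \cite[Theorem 1]{PS2015}. For $d(w)=\max\{1,\lfloor bw\rfloor\}$, Proposition \ref{prop:stationary} shows that the stationary distribution exists, is unique, and has the time average window size as its mean. A connection with RTT $R$ therefore has throughput $\E[W(p)]/R\sim c\,p^{-1/(2-k)}/R$ as $p\to0$.

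\section{Numerical Results}
\label{sec:numerical}
The product in \eqref{eqn:c} converges geometrically, so the constant can be found without simulation. As a check, take TCP Reno, for which $k=0$, $\alpha=1$ and $\beta=1/2$. Then
\[
c=\sqrt{\frac2\pi}\,\prod_{j\ge1}\frac{1-4^{-j}}{1-2\cdot4^{-j}}\approx1.3098,
\]
which is the known constant of the square root law \cite{DGR2002}.

For TCP Compound with the parameters $k=3/4$, $\alpha=1/8$ and $\beta=1/2$ of \cite{Tan2006}, we have $(\alpha m)^{1/m}\approx0.22649$ and $\Gamma(1/5)\approx4.5908$, and the product is about $5.333$. Hence
\[
c\approx0.2631,\qquad \E[\Gb_{\Vb_\infty}]\approx3.80 .
\]
The Monte-Carlo estimate in \cite{PS2015} is $\E[\Gb_{\Vb_\infty}]\approx3.9002$. It corresponds to the constant $0.2564$, which is about $2.5\%$ below the value given by \eqref{eqn:c}. In Table \ref{tbl:scaled}, we rescale some of the average window sizes reported in \cite[Table 1]{PS2015}. The values from the numerically solved Markov chain increase past $0.2564$ as $p$ decreases, which is consistent with the limit $0.2631$. These numbers play no part in the proof.

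\begin{table}[ht]
\centering
\caption{Scaled average window size $p^{4/5}\,\E[W]$, from the data in \cite{PS2015}}
\label{tbl:scaled}
\begin{tabular}{|c|c|c|c|}
\hline
$p$ & Simulations (ns2) & Markov chain & Limit $c$\\
\hline
$1\times10^{-3}$ & $0.2347$ & $0.2526$ & $0.2631$\\
$3\times10^{-4}$ & $0.2532$ & $0.2566$ & $0.2631$\\
$1\times10^{-4}$ & $0.2618$ & $0.2582$ & $0.2631$\\
$3\times10^{-5}$ & $0.2686$ & $0.2592$ & $0.2631$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
We have proved the theorem of Poojary and Sharma on the average window size of TCP Compound, with fixed RTT and independent losses, from one balance equation and H\"older's inequality. The intermediate results of \cite{PS2015} on convergence in distribution at the loss epochs are neither used nor reproved. The argument holds for every growth exponent $k\in[0,1)$ and every rounding convention that satisfies \eqref{eqn:assumption}, and it replaces the Monte-Carlo evaluation of the constant by the product \eqref{eqn:c}.

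\begin{thebibliography}{99}
\bibitem{Tan2006}
K.~Tan, J.~Song, Q.~Zhang, and M.~Sridharan, ``A Compound TCP approach for high-speed and long distance networks,'' in \emph{Proc. IEEE INFOCOM}, 2006.

\bibitem{PS2015}
S.~Poojary and V.~Sharma, ``Asymptotic approximations for TCP Compound,'' arXiv:1511.01344, 2015.

\bibitem{OKM1996}
T.~J. Ott, J.~H.~B. Kemperman, and M.~Mathis, ``The stationary behavior of ideal TCP congestion avoidance,'' unpublished manuscript, 1996.

\bibitem{DGR2002}
V.~Dumas, F.~Guillemin, and P.~Robert, ``A Markovian analysis of additive-increase multiplicative-decrease algorithms,'' \emph{Adv. Appl. Probab.}, vol.~34, pp.~85--111, 2002.

\bibitem{GRZ2004}
F.~Guillemin, P.~Robert, and B.~Zwart, ``AIMD algorithms and exponential functionals,'' \emph{Ann. Appl. Probab.}, vol.~14, pp.~90--117, 2004.

\bibitem{MZ2009}
K.~Maulik and B.~Zwart, ``An extension of the square root law of TCP,'' \emph{Ann. Oper. Res.}, vol.~170, 2009.

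\bibitem{OS2007}
T.~J. Ott and J.~Swanson, ``Asymptotic behavior of a generalized TCP congestion avoidance algorithm,'' \emph{J. Appl. Probab.}, vol.~44, no.~3, 2007; arXiv:math/0608476.

\bibitem{Ott2006}
T.~J. Ott, ``Rate of convergence for the `square root formula' in the Internet transmission control protocol,'' \emph{Adv. Appl. Probab.}, vol.~38, 2006.

\bibitem{Blanc2009}
A.~Blanc, K.~Avrachenkov, D.~Collange, and G.~Neglia, ``Compound TCP with random losses,'' in \emph{Proc. IFIP Networking}, 2009.

\bibitem{Webster1997}
R.~Webster, ``Log-convex solutions to the functional equation $f(x+1)=g(x)f(x)$: $\Gamma$-type functions,'' \emph{J. Math. Anal. Appl.}, vol.~209, pp.~605--623, 1997.

\bibitem{HY2013}
F.~Hirsch and M.~Yor, ``On the Mellin transforms of the perpetuity and the remainder variables associated to a subordinator,'' \emph{Bernoulli}, vol.~19, 2013; arXiv:1309.7801.

\bibitem{ES2012}
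A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol.~72, pp.~311--359, 2012.
\end{thebibliography}
\end{document}
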